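\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\Sb}{\mathbb S}
\newcommand{\B}{\mathcal B}
\newcommand{\V}{\mathcal V}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{Exact structured eigenvalue backward errors\\ of rational matrix functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the structured eigenvalue backward errors, and hence the structured pseudospectra, of complex rational matrix functions of size $n\ge2$ with symmetric, skew-symmetric, T-even/odd, T-palindromic, Hermitian, skew-Hermitian, $*$-even/odd or $*$-palindromic structure. The coefficient matrices are perturbed, and a perturbation is measured by the $p$-norm of the spectral norms of its coefficients, with $2\le p\le\infty$. For any number of terms, the backward error is given by an optimization over a single scalar shift of one singular value of an $n\times n$ or $2n\times 2n$ matrix. No simplicity assumption is needed, and the resulting test for membership in a pseudospectrum has no spurious local maxima. We also obtain exact formulas in the Frobenius norm. For real symmetric functions at arbitrary complex points, we show that real symmetric and Hermitian perturbations give the same backward error in the Frobenius norm, and backward errors within a factor $2$ in the spectral norms above.
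\end{abstract}

\noindent\textbf{Keywords:} matrix polynomial, rational matrix function, structured eigenvalue backward error, structured pseudospectrum, structured condition number.

\noindent\textbf{AMS subject classification.} 15A18, 15A22, 15A60, 65F15, 65F35.

\section{Introduction}

This paper concerns the effect of perturbations of finite size on the rational eigenvalue problem $G(z)x=0$, where
\begin{equation}\label{G}
G(z)=\sum_{k=0}^d z^kA_k+\sum_{j=1}^m w_j(z)E_j
\end{equation}
is an $n\times n$ rational matrix function (RMF), $n\ge2$, with scalar rational weights $w_j$. Matrix polynomials are the case $m=0$. We suppose that $G$ has one of the ten structures in Table~\ref{tab}. Given $\lambda\in\C$, we ask for the smallest structure-preserving perturbation of the matrices $A_k$ and $E_j$ that makes $\lambda$ an eigenvalue. Its norm is the \emph{structured eigenvalue backward error} of $\lambda$, and the sublevel sets of this function are the \emph{structured pseudospectra} of $G$.

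\begin{example}\cite{NLEVP}
A string with an elastically attached mass leads to $G(z)=A-zB+\frac{z}{z-c}E$ with real symmetric $A,B,E$. The vibration of rail tracks leads to the T-palindromic function $G(z)=A+zB+z^2A^T$ with $B$ complex symmetric.
\end{example}

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|}\hline
\textbf{Structure}&\textbf{on $A_k$}&\textbf{on $E_j$}&\textbf{on $w_j$}\\ \hline
symmetric / skew-symmetric&$A_k^T=\pm A_k$&$E_j^T=\pm E_j$&none\\ \hline
T-even / T-odd&$A_k^T=\pm(-1)^kA_k$&$E_j^T=\pm\pi_jE_j$&$w_j(-z)=\pi_jw_j(z)$\\ \hline
T-palindromic&$A_k^T=A_{d-k}$&$E_j^T=E_j$&$w_j(z)=z^dw_j(1/z)$\\ \hline
Hermitian / skew-Hermitian&$A_k^*=\pm A_k$&$E_j^*=\pm E_j$&$w_j(z)^*=w_j(\bar z)$\\ \hline
$*$-even / $*$-odd&$A_k^*=\pm(-1)^kA_k$&$E_j^*=\pm\pi_jE_j$&$w_j(-z)^*=\pi_jw_j(\bar z)$\\ \hline
$*$-palindromic&$A_k^*=A_{d-k}$&$E_j^*=E_j$&$w_j(z)^*=\bar z^dw_j(1/\bar z)$\\ \hline
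\end{tabular}
\caption{The structures of \cite{KPS25,PS24}. The upper sign belongs to the first name, and $\pi_j\in\{1,-1\}$.}\label{tab}
\end{table}

Kalita, Prajapati and Sharma~\cite{KPS25}, following Bora~\cite{Bor10}, study the infinitesimal version of this question, namely the structured condition number of a simple eigenvalue. A condition number does not describe multiple eigenvalues, and it does not tell whether a perturbation of a given size can move an eigenvalue to a given point. Without structure, both matters are settled by $\sigma_{\min}(G(\lambda))$; see~\cite{Tis00,TH01}.

With structure, the problem has been solved only in part. Backward errors of \emph{eigenpairs} are well understood~\cite{AA11}, and the difficulty is to minimize them over the eigenvector. Bora, Karow, Mehl and Sharma~\cite{BKMS14,BKMS15} treated Hermitian, related and $*$-palindromic polynomials by minimizing the largest eigenvalue of a Hermitian matrix that depends on several multipliers; see also~\cite{Sha15}. Apart from low degrees, their formulas assume that the optimal eigenvalue is simple. For complex T-palindromic polynomials, the formulas of~\cite{BKMS15} stop at degree two. Prajapati and Sharma~\cite{PS22,PS24} extended the method to T-structures of any degree and to RMFs. They obtain lower bounds, again with equality under a simplicity assumption. In this approach the order of the matrix and the number of multipliers grow with $d+m$, and for T-structures the function to be minimized is not convex. To our knowledge, no unconditional formula for arbitrary degree was known, except where structured and unstructured backward errors coincide.

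We give such a formula for all ten structures. If a perturbation is measured by the $p$-norm of the spectral norms of its coefficients, $2\le p\le\infty$, and $\lambda$ is not a pole of a weight, then (Theorem~\ref{main})
\begin{equation}\label{formula}
\eta^{\Sb}_{2,p}(\lambda,G)=\sup_{s\in\C}\ \min_{|u|\le1}\ \frac{\big(\sigma(s)-\re(\bar us)\big)_+}{h(u)} .
\end{equation}
Here $\sigma(s)=\sigma_{\min}(G(\lambda)+sI)$ for the $*$-structures. For the T-structures, $\sigma(s)$ is the second smallest singular value of the real-linear map $x\mapsto G(\lambda)x+s\bar x$. The explicit scalar function $h$ does not involve the coefficient matrices. It is the function that governs the structured condition number (Remark~\ref{first}), so the first-order data and one shifted singular value determine the answer at every scale. The case $p=\infty$ is the norm used in~\cite{Bor10,KPS25,Tis00}, and $p=2$ is the norm used in~\cite{BKMS14,PS24}.

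For $p=2$ and for the Frobenius norm we obtain closed forms (Theorem~\ref{quad}). They show that the simplicity assumption can be deleted from the non-palindromic formulas of~\cite{BKMS14,PS22,PS24} (Corollary~\ref{multipliers}). We also treat real symmetric perturbations of real symmetric RMFs at non-real points, exactly in the Frobenius norm and up to a factor $2$ in the spectral norms (Theorem~\ref{real}).

The proof builds on several earlier ideas. For a single Hermitian or skew-symmetric perturbation matrix, one-parameter formulas of this kind are due to Karow~\cite{Kar11}. The use of a second singular value, and of one-sided derivatives at its extremum, goes back to the formula for the real stability radius~\cite{Qiu95}. For $*$-structures, Lemma~\ref{minimax} is a dual form of the convexity of the Davis--Wielandt shell~\cite{Dav68}. Shells and joint numerical ranges have been used for robust nonsingularity~\cite{ZZBC26} and for backward errors of Rosenbrock systems~\cite{LPSB24}. The new point is that $h$ is concave. As a result, the constraints imposed by all $d+m+1$ coefficients are equivalent to a family of norm inequalities indexed by one scalar (Lemma~\ref{balls}).

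Section~\ref{prelim} fixes the notation and computes $h$. Section~\ref{results} proves~\eqref{formula} and then treats the individual structures and norms.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $t_+=\max\{t,0\}$. We use the conventions $0/0=0$ and $t/0=+\infty$ for $t>0$. The symbol $\star$ stands for $*$ or $T$, and is also applied to scalars. For $x\in\C^n$ put
\[
\hat x=x\quad\text{if }\star=*,\qquad \hat x=\bar x\quad\text{if }\star=T,
\]
so that $x^\star=\hat x^*$. Subgradients on $\C$ refer to the inner product $\re(\bar us)$. Throughout, we make the following assumption.
\begin{equation}\label{assump}
\textbf{Assumption: }\ n\ge2,\ \text{ and }\lambda\in\C\text{ is not a pole of any }w_j .
\end{equation}

Let $N=d+m+1$, and denote the coefficients $A_0,\dots,A_d,E_1,\dots,E_m$ by $C_0,\dots,C_{N-1}$. Put
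\[
f=(f_0,\dots,f_{N-1})=(1,\lambda,\dots,\lambda^d,w_1(\lambda),\dots,w_m(\lambda)),\qquad M=G(\lambda)=\sum_kf_kC_k .
\]
Each structure in Table~\ref{tab} says that $(C_k)$ belongs to a space
\begin{equation}\label{S}
\Sb=\{\Delta=(\Delta_k)\in(\C^{n,n})^N:\ \Delta_k^\star=\gamma_k\Delta_{k'}\text{ for all }k\},
\end{equation}
where $k\mapsto k'$ is an involution and $\gamma_k=\gamma_{k'}\in\{1,-1\}$. For palindromic structures $k'=d-k$ when $k\le d$. In all other cases $k'=k$. For $\Delta\in\Sb$ we set $\Delta G(\lambda)=\sum_kf_k\Delta_k$ and
\[
\|\Delta\|_{2,p}=\big\|(\|\Delta_0\|,\dots,\|\Delta_{N-1}\|)\big\|_p,\qquad \|\Delta\|_{F,2}=\Big(\sum_k\|\Delta_k\|_F^2\Big)^{1/2}.
\]
We always take $2\le p\le\infty$, and $q\in[1,2]$ is defined by $1/p+1/q=1$.

\begin{definition}
The \emph{structured eigenvalue backward error} of $\lambda$ is
\[
\eta^{\Sb}_{2,p}(\lambda,G)=\min\{\|\Delta\|_{2,p}:\ \Delta\in\Sb,\ \det(M+\Delta G(\lambda))=0\},
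\]
and $\eta^{\Sb}_{F,2}(\lambda,G)$ is defined in the same way. The \emph{structured $\epsilon$-pseudospectrum} $\Lambda^{\Sb}_\epsilon(G)$ is the set of all $\lambda$ as in~\eqref{assump} with backward error at most $\epsilon$.
\end{definition}

The minimum exists because $\Delta=-(C_k)$ is feasible. The proofs below use only that $f\ne0$ and that $M=\sum_kf_kC_k$ with $(C_k)\in\Sb$. Hence they apply to other bases and to non-rational weights. They also cover norms with positive weights that are equal for $k$ and $k'$, since these can be absorbed into $f$.

For a unit vector $x$, let $\B(x)$ be the set of all vectors $\Delta G(\lambda)x$ with $\Delta\in\Sb$ of norm at most $1$. The norm is $\|\cdot\|_{2,p}$ unless stated otherwise. This set is compact, convex and symmetric about $0$, and
\begin{equation}\label{reform}
\eta^{\Sb}(\lambda,G)\le\epsilon\iff Mx\in\epsilon\B(x)\ \text{ for some unit vector }x .
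\end{equation}
We describe $\B(x)$ by a variant of the usual structured mapping theorems~\cite{MMT08}.

\begin{lemma}\label{map}
Let $\|x\|=1$ and $v=\zeta\hat x+be$, where $\zeta\in\C$, $b\ge0$, and $e\perp\hat x$ is a unit vector. Then $v\in\B(x)$ if and only if there are $a_k\in\C$ and $b_k\ge0$ with
\begin{equation}\label{ab}
a_{k'}=\gamma_ka_k^\star,\qquad b_{k'}=b_k,\qquad \Big\|\Big(\sqrt{|a_k|^2+b_k^2}\Big)_k\Big\|_p\le1,
\end{equation}
such that $\sum_kf_ka_k=\zeta$ and $\sum_k|f_k|b_k=b$. In this case the $\Delta_k$ can be chosen of rank at most two.
\end{lemma}

\begin{proof}
Let $v=\Delta G(\lambda)x$ with $\|\Delta\|_{2,p}\le1$. Put $a_k=x^\star\Delta_kx$ and $b_k=(\|\Delta_k\|^2-|a_k|^2)^{1/2}$. Then~\eqref{ab} holds and $\sum_kf_ka_k=\zeta$. The component of $\Delta_kx$ orthogonal to $\hat x$ has norm at most $b_k$, so $b\le\sum_k|f_k|b_k$. Multiplying all $b_k$ by a common factor in $[0,1]$ gives equality.

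Conversely, choose $|\omega_k|=1$ with $f_k\omega_k=|f_k|$, and define
\[
Q=[\hat x\ \ e],\qquad
D_k=\begin{bmatrix}a_k&\gamma_kb_k\omega_{k'}^\star\\ b_k\omega_k&-\gamma_k\bar a_k\omega_k\omega_{k'}^\star\end{bmatrix},\qquad \Delta_k=QD_kQ^\star .
\]
By~\eqref{ab}, $D_k^\star=\gamma_kD_{k'}$, so $\Delta\in\Sb$. The columns of $D_k$ are orthogonal and have length $(|a_k|^2+b_k^2)^{1/2}$, which is therefore $\|\Delta_k\|$. Finally $Q^\star x=(1,0)^T$, so $\Delta_kx=a_k\hat x+b_k\omega_ke$ and $\Delta G(\lambda)x=v$.
\end{proof}

For $|u|\le1$, define
\begin{equation}\label{h}
\begin{gathered}
c_k(u)=\tfrac12\big(\bar uf_k+\gamma_k(\bar uf_{k'})^\star\big),\qquad g_k=\tfrac12\big(|f_k|+|f_{k'}|\big),\\
h_k(u)=\sqrt{|c_k(u)|^2+(1-|u|^2)g_k^2},\qquad h(u)=\big\|(h_k(u))_k\big\|_q .
\end{gathered}
\end{equation}
If $\star=T$, then $h(u)$ depends only on $|u|$.

\begin{lemma}\label{support}
For unit vectors $x,y$ we have $\max_{v\in\B(x)}\re(y^*v)=h(x^\star y)$. The function $h$ is concave on the closed unit disc.
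\end{lemma}

\begin{proof}
Let $u=x^\star y$, so that the component of $y$ orthogonal to $\hat x$ has norm $\sqrt{1-|u|^2}$. By Lemma~\ref{map}, we have to maximize
\[
\sum_k\Big(\re(\bar uf_ka_k)+\sqrt{1-|u|^2}\,|f_k|b_k\Big)=\sum_k\Big(\re(c_k(u)a_k)+\sqrt{1-|u|^2}\,g_kb_k\Big)
\]
subject to~\eqref{ab}. The two sums agree by averaging the terms $k$ and $k'$. The Cauchy--Schwarz and H\"older inequalities bound the right side by $h(u)$. Since $c_{k'}=\gamma_kc_k^\star$, we have $h_{k'}=h_k$. So there are $\delta_k=\delta_{k'}\ge0$ with $\|\delta\|_p=1$ and $\sum_k\delta_kh_k(u)=h(u)$. The bound is attained by
\[
(a_k,b_k)=\frac{\delta_k}{h_k(u)}\Big(\overline{c_k(u)},\ \sqrt{1-|u|^2}\,g_k\Big),
\]
read as $(0,0)$ if $h_k(u)=0$, and these numbers satisfy~\eqref{ab}.

For concavity, note that $c_k$ is real-linear and $|c_k(u)|\le g_k|u|$. Thus $g_k^2|u|^2-|c_k(u)|^2$ is a nonnegative quadratic form in $u$, and $h_k^2$ is concave. As $q\le2$, the function $t\mapsto(\sum_kt_k^{q/2})^{2/q}$ is concave and nondecreasing on the nonnegative orthant. Hence $h^2$ is concave, and so is $h$.
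\end{proof}

\begin{remark}\label{first}
Let $\lambda$ be a simple eigenvalue with unit right and left eigenvectors $x,y$. Its first-order change is $-y^*\Delta G(\lambda)x/(y^*G'(\lambda)x)$. For $p=\infty$, the structured condition number of~\cite{KPS25} is therefore $\max_{|\omega|=1}h(\omega x^\star y)/|y^*G'(\lambda)x|$. Support functions were used for this purpose in~\cite{Kar10}.
\end{remark}

We also need the following classical result of Rellich.

\begin{lemma}[{\cite[Chapter II]{Kato}}]\label{rellich}
Let $P,K$ be real symmetric, and let $\mu$ be an eigenvalue of $P+t_0K$ with eigenspace $\V$. The eigenvalues of $P+tK$ that tend to $\mu$ as $t\to t_0$ are $\mu+(t-t_0)\kappa_i+o(t-t_0)$, where the $\kappa_i$ are the eigenvalues of the compression of $K$ to $\V$.
\end{lemma}

\section{Structured eigenvalue backward error}\label{results}

For $s\in\C$, define
\begin{equation}\label{sigma}
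\sigma(s)=\begin{cases}\sigma_{\min}(M+sI)&\text{if }\star=*,\\ \sigma_{2n-1}(\mathcal M(s))&\text{if }\star=T,\end{cases}
\qquad\mathcal M(s)=\begin{bmatrix}M&sI\\ \bar sI&\overline M\end{bmatrix},
\end{equation}
where $\sigma_{2n-1}$ is the second smallest singular value. The matrix $\mathcal M(s)$ has the same singular values as the real-linear map $x\mapsto Mx+s\bar x$ on $\C^n\cong\R^{2n}$. Replacing $x$ by $e^{i\theta}x$ shows that they depend only on $|s|$. For unit $x$ and either choice of $\star$,
\begin{equation}\label{expand}
\|Mx+s\hat x\|^2-|s|^2=\|Mx\|^2+2\re(\bar s\,x^\star Mx).
\end{equation}

The proof of~\eqref{formula} rests on two lemmas. The first replaces the structured perturbations by a family of balls. For $\epsilon\ge0$, put
\begin{equation}\label{rho}
\rho_\epsilon(s)=\max_{|u|\le1}\big(\epsilon h(u)+\re(\bar us)\big).
\end{equation}

\begin{lemma}\label{balls}
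Let $\|x\|=1$ and $v\in\C^n$. Then $v\in\epsilon\B(x)$ if and only if $\|v+s\hat x\|\le\rho_\epsilon(s)$ for all $s\in\C$. Moreover, $\rho_\epsilon(s)^2-|s|^2$ is a convex function of $s$, which depends only on $|s|$ if $\star=T$.
\end{lemma}

\begin{proof}
As $y$ runs over the unit sphere, $u=x^\star y$ runs over the closed unit disc, because $n\ge2$. Also $y^*\hat x=\bar u$. By Lemma~\ref{support},
\[
\max_{v\in\epsilon\B(x)}\|v+s\hat x\|=\max_{\|y\|=1}\big(\epsilon h(u)+\re(\bar us)\big)=\rho_\epsilon(s).
\]
This proves the ``only if'' part. It also shows that $\rho_\epsilon(s)^2-|s|^2$ is the maximum of the affine functions $\|v\|^2+2\re(\bar s\,x^\star v)$, $v\in\epsilon\B(x)$, and so is convex. If $h$ is radial, then so is $\rho_\epsilon$.

Now suppose that $v$ satisfies all the inequalities. Take a unit vector $y$ with $|u|<1$. Since $h$ is concave, $\epsilon h$ has a supergradient $-s$ at $u$. For this $s$ the maximum in~\eqref{rho} is attained at $u$, and hence
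\[
\re(y^*v)=\re\big(y^*(v+s\hat x)\big)-\re(\bar us)\le\rho_\epsilon(s)-\re(\bar us)=\epsilon h(u).
\]
By continuity this holds for every unit $y$. By Lemma~\ref{support} and the separation theorem, $v\in\epsilon\B(x)$.
\end{proof}

The second lemma exchanges the choice of $x$ with the choice of $s$. It holds for every $M\in\C^{n,n}$.

\begin{lemma}\label{minimax}
Let $R:\C\to\R\cup\{+\infty\}$ be convex and lower semicontinuous, with $R(0)<\infty$. If $\star=T$, assume also that $R$ is finite and depends only on $|s|$. Put
\[
\Phi(x,s)=\|Mx+s\hat x\|^2-|s|^2-R(s),\qquad F(s)=\sigma(s)^2-|s|^2-R(s).
\]
\begin{enumerate}
\item[(i)] If $s_0$ is a local maximizer of $F$ with $R(s_0)<\infty$, then $\sup_s\Phi(x,s)=F(s_0)$ for some unit vector $x$, and $s_0$ is a global maximizer. If $\star=*$, then $F$ is concave and $x$ can be chosen as a right singular vector of $M+s_0I$ for $\sigma(s_0)$.
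\item[(ii)] $\min_{\|x\|=1}\sup_{s\in\C}\Phi(x,s)=\sup_{s\in\C}F(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first note that
\begin{equation}\label{weak}
\sup_sF(s)\le\sup_s\Phi(x,s)\qquad\text{for every unit vector }x .
\end{equation}
For $\star=*$ this is clear. For $\star=T$, the Courant--Fischer theorem applied to the real plane $\C x$ gives $\sigma(s)\le\max_{|\omega|=1}\|Mx+\omega s\bar x\|$, and $R$ is radial. For (i), it is therefore enough to find a unit $x$ with $\Phi(x,s)\le F(s_0)$ for all $s$. Write $\mu(s)=\sigma(s)^2-|s|^2$.

\emph{The case $\star=*$.} By~\eqref{expand}, $\mu$ is the minimum over unit $x$ of affine functions of $s$, so $\mu$ and $F$ are concave. Let $\V$ be the right singular subspace of $M+s_0I$ for $\sigma(s_0)$. By the formula for the subdifferential of a maximum, the superdifferential of $\mu$ at $s_0$ is the convex hull of
\[
\{2x^*Mx:\ x\in\V,\ \|x\|=1\}.
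\]
This set is already convex, by the Toeplitz--Hausdorff theorem. Since $\mu$ is finite everywhere and $s_0$ maximizes $\mu-R$, the set meets $\partial R(s_0)$~\cite[Theorem 23.8]{Roc70}. If $x\in\V$ is a unit vector with $2x^*Mx\in\partial R(s_0)$, then~\eqref{expand} gives $\Phi(x,s)\le\Phi(x,s_0)=F(s_0)$ for all $s$.

\emph{The case $\star=T$.} Let $t_0=|s_0|$, and regard $R$ as an even convex function on $\R$. For real $t$, $\mu(t)$ is the second smallest eigenvalue of the real quadratic form
\[
Q_t(x)=\|Mx\|^2+2t\re(x^TMx)\qquad\text{on }\R^{2n}.
\]
Let $\V$ be the real eigenspace of $Q_{t_0}$ for $\mu(t_0)$. We claim that there is a unit $x\in\V$ such that
\begin{equation}\label{claim}
r:=2|x^TMx|\in\partial R(t_0)\qquad\text{and}\qquad\|Mx\|^2+t_0r=\mu(t_0).
\end{equation}
Given the claim, \eqref{expand} and the subgradient inequality yield, for all $s\in\C$,
\[
\Phi(x,s)\le\|Mx\|^2+r|s|-R(|s|)\le\|Mx\|^2+rt_0-R(t_0)=F(s_0).
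\]

To prove the claim, suppose first that $t_0>0$. Every unit $x\in\V$ is a critical point of $Q_{t_0}$ on the unit sphere. Thus
\[
0=\frac{d}{d\theta}Q_{t_0}(e^{i\theta}x)\Big|_{\theta=0}=-4t_0\im(x^TMx).
\]
So $J=\{2x^TMx:x\in\V,\ \|x\|=1\}$ is the range of a real Rayleigh quotient, and is an interval. By Lemma~\ref{rellich}, $J$ contains both one-sided derivatives $\mu'_\pm(t_0)$. Local maximality gives $\mu'_-(t_0)\ge R'_-(t_0)$ and $\mu'_+(t_0)\le R'_+(t_0)$. Hence $J$ meets $\partial R(t_0)=[R'_-(t_0),R'_+(t_0)]$. This interval lies in $[0,\infty)$ because $R$ is even and convex, and~\eqref{claim} follows.

Suppose now that $t_0=0$. Then $\mu(0)=\sigma_{\min}(M)^2$, the space $\V$ is a complex subspace, and $\partial R(0)\supseteq[0,R'_+(0)]$. If $\dim_\C\V\ge2$, the complex quadratic form $x^TMx$ vanishes at some unit $x\in\V$, and~\eqref{claim} holds with $r=0$. If $\V=\C x$, the compression of $2\re(x^TMx)$ to $\V$ has eigenvalues $\pm r$. By Lemma~\ref{rellich} and local maximality, $r=\mu'_+(0)\le R'_+(0)$. This proves~\eqref{claim}, and hence (i).

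For (ii), by~\eqref{weak} we may assume that $\beta=\sup F$ is finite. For $\delta>0$ the function $F(s)-\delta|s|^2$ attains its maximum, which is at most $\beta$. Part (i), applied to $R(s)+\delta|s|^2$, gives a unit vector $x_\delta$ with $\Phi(x_\delta,s)\le\beta+\delta|s|^2$ for all $s$. Any limit point $x$ of $x_\delta$ as $\delta\to0$ satisfies $\sup_s\Phi(x,s)\le\beta$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $G(z)$ be an RMF of the form~\eqref{G} with a structure from Table~\ref{tab}, let~\eqref{assump} hold, and let $2\le p\le\infty$. Define $h$, $\sigma$ and $\rho_\epsilon$ by~\eqref{h}, \eqref{sigma} and~\eqref{rho}. Then, for every $\epsilon\ge0$,
\begin{equation}\label{test}
\eta^{\Sb}_{2,p}(\lambda,G)\le\epsilon\iff\sigma(s)\le\rho_\epsilon(s)\ \text{ for all }s\in\C .
\end{equation}
Consequently, $\eta^{\Sb}_{2,p}(\lambda,G)$ is given by~\eqref{formula}. Moreover:
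\begin{enumerate}
\item[(i)] the function $\sigma^2-\rho_\epsilon^2$ is concave if $\star=*$ and radial if $\star=T$, and in both cases each of its local maximizers is global;
\item[(ii)] there is a minimal perturbation whose coefficients have rank at most two.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma~\ref{balls}, the function $R(s)=\rho_\epsilon(s)^2-|s|^2$ is admissible in Lemma~\ref{minimax}. With this choice, $\Phi(x,s)=\|Mx+s\hat x\|^2-\rho_\epsilon(s)^2$ and $F=\sigma^2-\rho_\epsilon^2$. By~\eqref{reform} and Lemma~\ref{balls}, we have $\eta^{\Sb}_{2,p}(\lambda,G)\le\epsilon$ if and only if $\min_x\sup_s\Phi(x,s)\le0$. By Lemma~\ref{minimax}(ii), this is equivalent to $\sup F\le0$, which proves~\eqref{test}.

For fixed $s$, the inequality $\sigma(s)\le\rho_\epsilon(s)$ holds if and only if $(\sigma(s)-\re(\bar us))_+\le\epsilon h(u)$ for some $|u|\le1$. This gives~\eqref{formula}. Statement (i) follows from Lemma~\ref{minimax}(i), and (ii) from Lemma~\ref{map}.
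\end{proof}

The single inequality for $s=0$ is a condition on $\sigma_{\min}(G(\lambda))$, as in the unstructured theory. The remaining shifts account for the symmetry. In the next three subsections we write out the result for the norm of~\cite{KPS25}, that is, for $p=\infty$ and $h=\sum_kh_k$. Assumption~\eqref{assump} remains in force.

\subsection{Symmetric, skew-symmetric and T-even/T-odd structures}

Let $\alpha_+$ and $\alpha_-$ be the sums of $|f_k|$ over the symmetric and the skew-symmetric coefficients, respectively.

\begin{corollary}\label{Teven}
Let $G(z)$ be symmetric, skew-symmetric, T-even or T-odd, and let $p=\infty$. Then $\lambda\in\Lambda^{\Sb}_\epsilon(G)$ if and only if
\[
\sigma_{2n-1}\begin{bmatrix}G(\lambda)&sI\\ sI&\overline{G(\lambda)}\end{bmatrix}\le\epsilon\alpha_++\sqrt{s^2+\epsilon^2\alpha_-^2}\qquad\text{for all }s\ge0 .
\]
\end{corollary}

\begin{proof}
By~\eqref{h}, $h(u)=\alpha_++\alpha_-\sqrt{1-|u|^2}$. The Cauchy--Schwarz inequality shows that the right side above is $\rho_\epsilon(s)$.
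\end{proof}

\begin{example}
Consider the T-even pencil with $A_0=\operatorname{diag}(a,b)$, $0<a<b$, and $A_1=0$. Then $\alpha_+=1$ and $\alpha_-=|\lambda|$, and $\mathcal M(s)$ has singular values $|a\pm s|$ and $|b\pm s|$. The decisive shift is $s=(b-a)/2$, where $\sigma(s)=(a+b)/2$ is a multiple singular value. The structured backward error is the smallest positive root of $(a-\epsilon)(b-\epsilon)=\epsilon^2|\lambda|^2$. It tends to $a$ as $b\to\infty$, whereas the unstructured backward error is $a/(1+|\lambda|)$.
\end{example}

\subsection{Hermitian and related structures}

Here $k'=k$, and $c_k(u)$ equals $\re(\bar uf_k)$ if $\gamma_k=1$ and $i\im(\bar uf_k)$ if $\gamma_k=-1$. Theorem~\ref{main} takes the following form.

\begin{corollary}
Let $G(z)$ be Hermitian, skew-Hermitian, $*$-even or $*$-odd. Then $\eta^{\Sb}_{2,\infty}(\lambda,G)$ is given by~\eqref{formula} with $\sigma(s)=\sigma_{\min}(G(\lambda)+sI)$ and
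\[
h(u)=\sum_{\gamma_k=1}\sqrt{|f_k|^2-(\im\bar uf_k)^2}+\sum_{\gamma_k=-1}\sqrt{|f_k|^2-(\re\bar uf_k)^2}.
\]
\end{corollary}

\subsection{$*$-palindromic and T-palindromic structures}

Write $\lambda=|\lambda|e^{i\theta}$. For $k\le d$ we have $g_k=(|\lambda|^k+|\lambda|^{d-k})/2$, $f_kf_{k'}=\lambda^d$ and $f_k\bar f_{k'}=|\lambda|^de^{i(2k-d)\theta}$. Expanding $|c_k(u)|^2$ in~\eqref{h} gives the next result.

\begin{corollary}
If $G(z)$ is T-palindromic, then $\eta^{\Sb}_{2,\infty}(\lambda,G)$ is given by~\eqref{formula} with
\[
h(u)=\sum_{k=0}^d\sqrt{g_k^2-|u|^2|\lambda|^d\sin^2\big((k-\tfrac d2)\theta\big)}+\sum_{j=1}^m|w_j(\lambda)| .
\]
If $G(z)$ is $*$-palindromic, the same holds, for either choice of $\lambda^{d/2}$, with
\[
h(u)=\sum_{k=0}^d\sqrt{g_k^2-(\im\bar u\lambda^{d/2})^2}+\sum_{j=1}^m\sqrt{|w_j(\lambda)|^2-(\im\bar uw_j(\lambda))^2}.
\]
\end{corollary}

\subsection{The norms $\|\cdot\|_{2,2}$ and $\|\cdot\|_{F,2}$}

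For these norms the weights enter only through the three numbers
\[
\phi=\sum_k|f_k|^2,\qquad\chi=\sum_k|f_kf_{k'}|,\qquad
\psi=\begin{cases}\sum_k\gamma_kf_kf_{k'}&\text{if }\star=*,\\ \sum_k\gamma_kf_k\bar f_{k'}&\text{if }\star=T.\end{cases}
\]
They satisfy $|\psi|\le\chi\le\phi$, and $\psi$ is real if $\star=T$. If $\star=*$, we multiply $f$ and $M$ by a common unimodular number so that $\psi\ge0$. This does not change the backward errors, and $\sigma$ is formed from the rescaled $M$. We put $\tilde\psi=-\psi$ if $\star=*$ and $\tilde\psi=\psi$ if $\star=T$. For $s,t,u,\zeta\in\C$, the subscripts $1$ and $2$ denote real and imaginary parts.

\begin{theorem}\label{quad}
Let $G(z)$ have a structure from Table~\ref{tab}, let~\eqref{assump} hold, and normalize as above. Then
\begin{equation}\label{22}
\eta^{\Sb}_{2,2}(\lambda,G)^2=2\sup_{s\in\C}\left(\frac{\sigma(s)^2}{\phi+\chi}-\frac{s_1^2}{\chi-\psi}-\frac{s_2^2}{\chi-\tilde\psi}\right),
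\end{equation}
where $s$ may be restricted to $[0,\infty)$ if $\star=T$. Furthermore,
\begin{equation}\label{F2}
\tfrac12\eta^{\Sb}_{F,2}(\lambda,G)^2=\begin{cases}
\sigma_{\min}(M)^2/\phi&\text{if }\psi=0,\\
\min_{s_1\in\R}\sup_{s_2\in\R}\big(\sigma(s)^2/\phi+(s_1^2-s_2^2)/\psi\big)&\text{if }\star=*,\ \psi>0,\\
\sup_{s\ge0}\big(\sigma(s)^2/\phi+s^2/\psi\big)&\text{if }\star=T,\ \psi<0,\\
\min_{s\ge0}\big(\sigma_{\min}(\mathcal M(s))^2/\phi+s^2/\psi\big)&\text{if }\star=T,\ \psi>0.
\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $x$ be a unit vector and $y=u\hat x+y_\perp$ with $y_\perp\perp\hat x$. Summing $h_k^2$ in~\eqref{h} shows that, for $p=2$, the squared support function of $\B(x)$ at $y$ is
\begin{equation}\label{ellipsoid}
\tfrac12\big((\phi+\psi)u_1^2+(\phi+\tilde\psi)u_2^2+(\phi+\chi)\|y_\perp\|^2\big).
\end{equation}
For $\|\cdot\|_{F,2}$, the support function is the norm of the orthogonal projection of $X=(\bar f_kyx^*)_k$ onto $\Sb$. This projection is $\frac12(X_k+\gamma_kX_{k'}^\star)_k$. Its squared norm is $\frac12(\phi\|y\|^2+\re(\psi\bar u^2))$ if $\star=*$, and $\frac12(\phi\|y\|^2+\psi|u|^2)$ if $\star=T$. This is~\eqref{ellipsoid} with $\chi$ replaced by $0$, and we make this replacement when dealing with the Frobenius norm.

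Thus $\B(x)$ is an ellipsoid, possibly degenerate. Let $\eta(x)$ be the least $\epsilon$ with $Mx\in\epsilon\B(x)$, or $+\infty$ if there is none, and let $\zeta=x^\star Mx$. Then
\[
\tfrac12\eta(x)^2=\frac{\zeta_1^2}{\phi+\psi}+\frac{\zeta_2^2}{\phi+\tilde\psi}+\frac{\|Mx\|^2-|\zeta|^2}{\phi+\chi},
\]
and the backward error is $\min_x\eta(x)$. For $a>0$ and $\xi\in\R$, an elementary calculation gives
\begin{equation}\label{scalar}
\frac{\xi^2}{a-b}=\begin{cases}\sup_{r\in\R}\big((\xi+r)^2/a-r^2/b\big)&\text{if }0\le b\le a,\\ \min_{r\in\R}\big((\xi+r)^2/a-r^2/b\big)&\text{if }b<0.\end{cases}
\end{equation}
We apply this with $a=\phi+\chi$, once with $b=\chi-\psi$ and once with $b=\chi-\tilde\psi$. Since $\|Mx+s\hat x\|^2=|\zeta+s|^2+\|Mx\|^2-|\zeta|^2$, it follows that $\frac12\eta(x)^2$ is obtained from
\begin{equation}\label{Psi}
\Psi(x,s)=\frac{\|Mx+s\hat x\|^2}{\phi+\chi}-\frac{s_1^2}{\chi-\psi}-\frac{s_2^2}{\chi-\tilde\psi}
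\end{equation}
by taking, in each of $s_1$ and $s_2$, the supremum or the minimum prescribed by~\eqref{scalar}.

For $\|\cdot\|_{2,2}$, both values of $b$ lie in $[0,a]$. Hence
\[
R(s)=\Big(\frac{a}{\chi-\psi}-1\Big)s_1^2+\Big(\frac{a}{\chi-\tilde\psi}-1\Big)s_2^2
\]
is convex, where a zero denominator forces the corresponding variable to vanish. Lemma~\ref{minimax}(ii) now gives~\eqref{22}. The lemma does not cover $\star=T$ with $\chi=\psi$, but then $s=0$ is forced and~\eqref{22} is immediate.

For $\|\cdot\|_{F,2}$, the first and third cases of~\eqref{F2} follow by the same argument. In the fourth case both operations are minima, and they commute with the minimum over $x$. In the second case we exchange the minima over $x$ and $s_1$. We then apply Lemma~\ref{minimax}(ii) to $M+s_1I$, with $R(is_2)=(\phi/\psi-1)s_2^2$ and $R=+\infty$ off the imaginary axis.
\end{proof}

We now return to the multiplier formulas. Suppose that $k'=k$ for all $k$ and that $M$ is nonsingular. For $\mathbf v=(v_k)\in(\C^n)^N$, put $x=M^{-1}\sum_kf_kv_k$. Call $\tau\in\C^N$ \emph{admissible} if $\tau_k^\star=-\gamma_k\tau_k$ for all $k$, and consider the form
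\[
H_\tau(\mathbf v)=\|x\|^2-\re\sum_k\bar\tau_k\,x^\star v_k .
\]
If $\star=*$, let $\ell(\tau)$ be the largest eigenvalue of this Hermitian form. If $\star=T$, let $\ell(\tau)$ be its second largest eigenvalue as a form on $\R^{2nN}$. Up to notation, the results in~\cite{BKMS14,PS22} and~\cite[Theorems 3.1, 4.1, 4.2 and 5.1]{PS24} state that $\eta^{\Sb}_{2,2}(\lambda,G)^{-2}\le\inf_\tau\ell(\tau)$, with equality if the infimum is attained at a simple eigenvalue.

\begin{corollary}\label{multipliers}
Let $G(z)$ have a non-palindromic structure from Table~\ref{tab}, let~\eqref{assump} hold, and let $G(\lambda)$ be nonsingular. Then $\eta^{\Sb}_{2,2}(\lambda,G)^{-2}=\inf\ell(\tau)$, where the infimum is over all admissible $\tau$.
\end{corollary}

\begin{proof}
Write $\eta=\eta^{\Sb}_{2,2}(\lambda,G)$. Let $\Delta$ be a minimal perturbation, let $x\ne0$ satisfy $(M+\Delta G(\lambda))x=0$, and put $v_k=-\Delta_kx$. On the complex line through $\mathbf v$ we have $H_\tau(\mathbf v)=\|x\|^2\ge\|\mathbf v\|^2/\eta^2$. So $\ell(\tau)\ge\eta^{-2}$ for every admissible $\tau$.

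For the converse, note that $\chi=\phi$. By~\eqref{22}, we can choose $s$ such that
\[
\beta=\frac{\sigma(s)^2}{\phi}-\nu,\qquad\text{where }\ \nu=\frac{2s_1^2}{\phi-\psi}+\frac{2s_2^2}{\phi-\tilde\psi},
\]
is positive and as close to $\eta^2$ as we wish. The set of all sums $\sum_kf_k\tau_k$ with $\tau$ admissible and $\|\tau\|\le1$ has squared support function $\frac12((\phi-\psi)u_1^2+(\phi-\tilde\psi)u_2^2)$. This is the calculation behind~\eqref{ellipsoid} with the signs $\gamma_k$ reversed. Hence there is an admissible $\tau$ with $\sum_kf_k\tau_k=s$ and $\|\tau\|^2=\nu$. By the Cauchy--Schwarz inequality,
\[
\sum_k\|v_k+\tau_k\hat x\|^2\ge\frac{\|Mx+s\hat x\|^2}{\phi}\ge\frac{\sigma(s)^2}{\phi}\|x\|^2 .
\]
The second inequality holds for all $\mathbf v$ if $\star=*$, and on a real subspace of codimension at most one if $\star=T$. Expanding the left side gives $H_{2\tau/\beta}(\mathbf v)\le\|\mathbf v\|^2/\beta$ for these $\mathbf v$. Thus $\ell(2\tau/\beta)\le1/\beta$.
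\end{proof}

\subsection{Real symmetric structure}

Suppose that all $C_k$ are real symmetric, as for the loaded string. Let $\eta^{\R}$ denote the backward error under real symmetric perturbations, and $\eta^{\rm Herm}$ the one under Hermitian perturbations. The latter is given by Theorems~\ref{main} and~\ref{quad}.

\begin{theorem}\label{real}
Let $G(z)$ be an RMF of the form~\eqref{G} with real symmetric coefficient matrices, and let~\eqref{assump} hold. Then
\[
\eta^{\R}_{F,2}(\lambda,G)=\eta^{\rm Herm}_{F,2}(\lambda,G),
\]
and, for $2\le p\le\infty$,
\[
\eta^{\rm Herm}_{2,p}(\lambda,G)\le\eta^{\R}_{2,p}(\lambda,G)\le2\,\eta^{\rm Herm}_{2,p}(\lambda,G).
\]
\end{theorem}

\begin{proof}
Clearly $\eta^{\rm Herm}\le\eta^{\R}$ in every norm. Normalize so that $\psi=\sum_kf_k^2\ge0$. The matrix $M$ remains complex symmetric.

Suppose that $\psi=\phi$. Then all $f_k$ are real and $M$ is real symmetric. Let $\mu$ be an eigenvalue of $M$ of least modulus, with real unit eigenvector $x$. Choose a real vector $(r_k)$ of $p$-norm $1/\|f\|_q$ with $\sum_kf_kr_k=1$. The perturbation $\Delta_k=-\mu r_kxx^T$ attains the lower bound $\sigma_{\min}(M)/\|f\|_q$, which is valid for arbitrary perturbations. With $p=2$ it does so in the Frobenius norm as well. From now on, let $\psi<\phi$.

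\emph{The Frobenius norm.} We look for $s\in\C$ and a unit vector $x$ such that, with $\sigma=\sigma(s)$,
\begin{equation}\label{takagi}
(M+sI)x=\sigma\bar x,\qquad s=-\sigma\frac{\psi}{\phi}\,x^Tx .
\end{equation}
If $\psi=0$, take $s=0$ and obtain $x$ from the Takagi factorization of $M$.

If $\psi>0$, let $\beta=\frac12\eta^{\rm Herm}_{F,2}(\lambda,G)^2$, and let $s$ be optimal in the second case of~\eqref{F2}. The supremum over $s_2$ is attained because $1/\phi<1/\psi$. Let $\V$ be the right singular subspace of $M+sI$ for $\sigma$. Take $\Psi$ from~\eqref{Psi} with $\chi=0$, so that $\Psi(x,s)=\beta$ for all unit $x\in\V$. By Lemma~\ref{minimax}(i), there is a unit $x\in\V$ for which $s_2$ maximizes $t_2\mapsto\Psi(x,s_1+it_2)$. This means that
\begin{equation}\label{imag}
\im\big(x^*(M+sI)x\big)=\phi s_2/\psi .
\end{equation}
By the Takagi factorization, $\V$ has an orthonormal basis, forming the columns of a matrix $U$, with $(M+sI)U=\sigma\overline U$. For $x=Uc$, the left side of~\eqref{imag} is $c^*Kc$, where $K=\im(\sigma U^*\overline U)$ is real symmetric. The values of $c^*Kc$ on complex unit vectors are all taken on real unit vectors. So we may take $c$ real, and then $(M+sI)x=\sigma\bar x$.

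For this $x$ we have $\max_{t_2}\Psi(x,s_1+it_2)=\beta$, while $\min_{t_1}\max_{t_2}\Psi(x,t)=\frac12\eta(x)^2\ge\beta$. As $\Psi(x,t)$ is a function of $t_1$ plus a function of $t_2$, it follows that $s_1$ is the minimizer in $t_1$. Therefore $\re(x^*(M+sI)x)=-\phi s_1/\psi$. Together with~\eqref{imag} and $x^*(M+sI)x=\sigma\overline{x^Tx}$, this proves~\eqref{takagi}.

Now define the real symmetric matrices
\[
\Delta_k=-\frac{\sigma}{\phi}\big(f_kxx^T+\bar f_k\bar xx^*\big).
\]
By~\eqref{takagi}, $\Delta G(\lambda)x=sx-\sigma\bar x=-Mx$. Moreover,
\[
\|\Delta\|_{F,2}^2=\frac{2\sigma^2}{\phi^2}\Big(\phi+\psi\re\big((x^Tx)^2\big)\Big).
\]
This equals $2\sigma^2/\phi$ if $\psi=0$, and $2(\sigma^2/\phi+\re(s^2)/\psi)$ if $\psi>0$. By~\eqref{F2}, it is $\eta^{\rm Herm}_{F,2}(\lambda,G)^2$ in both cases.

\emph{The spectral norms.} We use Lewis's change of density~\cite{Lew78}. Discard the indices with $f_k=0$, and regard the $f_k$ as vectors in $\R^2$. They span $\R^2$ because $\psi<\phi$. Let $L\in\R^{2,2}$ maximize $\det L$ subject to $\sum_k\|Lf_k\|^q\le2$. Put $l_k=(l_{k1},l_{k2})^T=Lf_k$ and $r_k=\|l_k\|>0$. The Lagrange condition says that $\sum_kr_k^{q-2}l_kl_k^T$ is a multiple of $I_2$. The constraint is active, so taking traces gives
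\begin{equation}\label{lewis}
\sum_kr_k^q=2,\qquad\sum_kr_k^{q-2}l_kl_k^T=I_2 .
\end{equation}
Let $\eta=\eta^{\rm Herm}_{2,p}(\lambda,G)$, and let $\Delta$ be a minimal Hermitian perturbation with coefficients of rank at most two. H\"older's inequality and~\eqref{lewis} give
\[
\sum_kr_k^{2-q}\|\Delta_k\|_F^2\le2\sum_kr_k^{2-q}\|\Delta_k\|^2\le2^{2-2/p}\eta^2 .
\]
Apply the Frobenius result with $f_k$ replaced by $r_k^{q/2-1}f_k$. It yields real symmetric $\Delta'_k$ such that $M+\sum_kf_k\Delta_k'$ is singular and $\sum_kr_k^{2-q}\|\Delta'_k\|_F^2\le2^{2-2/p}\eta^2$. Define
\[
W_i=\sum_kl_{ki}\Delta'_k\quad(i=1,2),\qquad\Delta''_k=r_k^{q-2}(l_{k1}W_1+l_{k2}W_2).
\]
By~\eqref{lewis}, $\sum_kl_{ki}\Delta_k''=W_i$. Since $L$ is invertible, $\sum_kf_k\Delta''_k=\sum_kf_k\Delta'_k$. By~\eqref{lewis} and Bessel's inequality, applied entrywise, $\|W_1\|_F^2+\|W_2\|_F^2\le2^{2-2/p}\eta^2$. Hence $\|\Delta''_k\|\le r_k^{q-1}2^{1-1/p}\eta$. The vector $(r_k^{q-1})$ has $p$-norm $2^{1/p}$, so $\|\Delta''\|_{2,p}\le2\eta$.
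\end{proof}

We do not claim that the factor $2$ is optimal, but it cannot be replaced by $1$.

\begin{example}
Let $e_1,e_2,e_3$ be the standard basis of $\C^3$, let $v=(e_2+ie_3)/\sqrt2$, and put $M=\bar ve_1^T+e_1v^*+2vv^T$. Take $G(z)=\re M+z\im M$ and $\lambda=i$. The matrix $M$ is symmetric and maps $e_1,v,\bar v$ to $\bar v,e_1,2v$, so its singular values are $1,1,2$. Lemma~\ref{map} with $x=e_1$ gives $\eta^{\rm Herm}_{2,\infty}=1/2$.

Suppose that real symmetric $\Delta_0,\Delta_1$ of norm at most $1/2$ satisfy $(M+\Delta_0+i\Delta_1)x=0$ with $\|x\|=1$. Equality in the triangle inequality forces $x=ae_1+bv$ and $\Delta_0x=i\Delta_1x=-Mx/2$. Then $x^*Mx=\bar ab$ is both real and imaginary, so $a=0$ or $b=0$. If $b=0$, then $\Delta_0e_1=-\bar v/2$ is not real. If $a=0$, then $\Delta_0e_2=-e_1/\sqrt2$ is too long. Hence $\eta^{\R}_{2,\infty}>1/2$.
\end{example}

\section{Conclusion}

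For the ten complex structures of Table~\ref{tab}, we have expressed the structured eigenvalue backward error through a single shifted singular value. The formulas hold for every number of terms, in the norms $\|\cdot\|_{2,p}$ with $2\le p\le\infty$ and in the Frobenius norm, and they require no simplicity assumption. For real symmetric RMFs, the Hermitian formulas remain exact in the Frobenius norm and are correct within a factor $2$ in the spectral norms.

The method does not cover $p<2$, where $h$ need not be concave, or perturbations of the weights $w_j$. We also leave open the exact real symmetric backward error in the spectral norms, and the real alternating and real palindromic structures at non-real points.

\end{document}
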